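# Sampling Integrable Flows: Exact LTL Model Checking for Planar Polynomial Systems with an Algebraic Integrating Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether every solution of a polynomial differential equation that starts in a semi-algebraic set satisfies a given formula of linear temporal logic (LTL) without 'next'. Atomic propositions are semi-algebraic regions, all coefficients are algebraic numbers, and the horizon is unbounded. The question is shown to be decidable for every planar polynomial vector field that has an algebraic integrating factor. This class contains all planar polynomial systems with an elementary first integral, among them the Lotka–Volterra predator–prey and SIR epidemic models. Neither a robustness margin nor a number-theoretic conjecture is assumed. Each boundary crossing is recorded by a flux, in place of a time or a position. The flow then becomes a piecewise translation whose constants are integrals of univariate algebraic functions, and these can be compared exactly.

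The method also applies to regular invariant tori of integrable polynomial Hamiltonian systems with two degrees of freedom, where traces need not be eventually periodic. For polynomial splines traversed under a semi-algebraic speed law, it decides metric temporal logic for one robot, and LTL for two robots circling loops. No complexity bound is claimed.

## 1. Introduction

A continuous-time signal is checked against an LTL formula through its *trace*, a word that lists in order the regions the signal visits. Monitoring procedures commonly assume that the available samples reveal this word [2]. Selvaratnam, Cantoni, Davoren and Shames [1] removed that assumption for polynomial splines among semi-algebraic regions. Their PolyTrace algorithm detects every transition, including tangential contacts and simultaneous crossings, so its verdict is conclusive even at zero robustness. It treats one trajectory at a time, the path must be an explicit polynomial spline, and the temporal operators must be untimed.

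In control, trajectories are more often given by a differential equation and a set of initial states. Their crossing times are typically transcendental, and often there is no elementary formula for the solution. Robustness margins [3] still apply, but cannot tell a tangential contact from a near miss. The best-known exact procedures use closed-form solutions. They cover linear systems with special spectra [4] and certain triangular nonlinear systems [5]. For general linear systems, the procedure of [6] for hitting a hyperplane in bounded time assumes Schanuel's conjecture. In the plane, reachability is decidable for piecewise-constant derivatives [7], for polygonal differential inclusions [8], and for systems whose trajectories are piecewise polynomial [9]. None of these classes contains the Lotka–Volterra equations.

We show that a formula for the solution is unnecessary, and that an algebraic integrating factor is enough. With algebraic input data and semi-algebraic regions, the following problems are decidable.

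1. LTL model checking, from any semi-algebraic initial set, of a planar polynomial system with an algebraic integrating factor (Theorem 3). The traces are described by a computable $\omega$-regular language. Limit cycles, degenerate equilibria and unbounded solutions are allowed.
2. LTL model checking on a compact invariant surface without equilibria, provided the orbits are the leaves of a nowhere-zero closed Nash 1-form (Theorem 4).
3. Verification of a spline, traversed under a semi-algebraic speed law, against metric temporal logic (MTL) with rational time bounds (Theorem 5). For two such trajectories on loops, with coupled propositions, LTL verification is decidable (Theorem 6).

Timed operators are the first extension proposed in [1]. The same authors later treated them in [16], with a verdict that is exact when the crossing times are known exactly. Theorem 5 supplies the exact comparisons needed when those times are, for example, arc lengths.

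The central idea concerns the representation of a sample. The point at which a solution crosses a boundary need not be algebraic, and we never compute it. We store the flux through the part of the boundary between that point and a fixed algebraic point. After a suitable decomposition of the state space, this one number determines the future of the solution, and it changes by an additive constant at each crossing.

Several ingredients are due to others. The constants are 1-periods, and we compute their linear relations with the algorithm of Sertöz, Ouaknine and Worrell [10], which rests on the work of Huber and Wüstholz [11]. Prelle and Singer [12] proved that an elementary first integral yields an algebraic integrating factor. It is classical that area-preserving surface flows induce interval exchanges [13], and first integrals were used to construct bisimulations by Broucke [14]. The use of planarity to obtain eventually periodic crossing sequences follows [7]. The replacement of 'until' by a bounded wait along recurrent orbits follows Karimov, Ouaknine and Worrell [15]. The contribution here is an exact and effective reduction of the nonlinear flow to a piecewise translation, valid also near singularities and at infinity, together with the decision procedures built on it.

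*Overview:* Section 2 collects tools from real algebraic geometry and the theory of periods. Section 3 states the problem and the integrability assumption. Section 4 proves Theorem 1, which replaces the flow by a translation system with the same traces. Section 5 solves the model checking problem for two kinds of translation system, and Section 6 deduces the main results. Section 7 returns to splines. Two examples are given in Section 8, and Section 9 lists what remains open.

## 2. Preliminaries

### 2.1 Notation and semi-algebraic sets

Let $\mathbb A$ be the field of real algebraic numbers. We write $\mathrm{cl}$ for closure, $F[X]$ for an image and $F^{-1}X$ for a preimage. An interval may be a singleton.

All semi-algebraic sets and maps are defined over $\mathbb A$, and are given to algorithms by defining formulas. A map or submanifold is *Nash* iff it is semi-algebraic and analytic. The following operations are effective [17, 18]:

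- quantifier elimination;
- cylindrical decomposition into Nash cells, adapted to finitely many given sets;
- triangulation of compact sets;
- construction of a semi-algebraic path from an algebraic point of a connected set to an algebraic point of its closure, lying in the set except possibly at its end.

### 2.2 Lie derivatives

For $f\in\mathbb A[x_1,\dots,x_n]^n$, let $\mathcal L_f g:=\nabla g\cdot f$. The next result is standard; compare [19].

**Lemma 1.** Let $X\subset\mathbb R^n$ be semi-algebraic, and consider solutions of $\dot x=f(x)$.

1. During a compact time interval, a solution enters and leaves $X$ finitely often. For solutions confined to a fixed compact set, the number of times is bounded in terms of the length of the interval.
2. For $p\in\mathbb A^n$, it is decidable whether the solution through $p$ lies in $X$ immediately after $p$, and whether it does so immediately before $p$.

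*Proof.* For each polynomial $g$ in a quantifier-free description of $X$, find $K$ such that $\mathcal L_f^{K+1}g$ lies in the ideal generated by $g,\dots,\mathcal L_f^Kg$. Then $g\circ x$ satisfies a linear differential equation of order $K+1$. It vanishes identically iff $\mathcal L_f^kg(p)=0$ for all $k\le K$. Otherwise the first non-zero value determines its sign on either side of $p$. By Rolle's theorem, a non-zero solution of such an equation has at most $K$ zeros in any sufficiently short interval. The admissible length depends only on $K$ and a bound for the coefficients. ∎

### 2.3 Periods

In this paper, a *period* is a finite sum of absolutely convergent integrals $\int_I w(s)\,ds$, where the interval $I$ and the real function $w$ are semi-algebraic. A period is represented by these data. The periods form a $\mathbb Q$-vector space $\Pi$ that contains $\mathbb A$.

**Proposition 1** ([10, Main Theorem]). Let $\alpha_i=\int_{\gamma_i}\eta_i$ for $1\le i\le k$. Here $\eta_i$ is a rational differential on a smooth projective curve over $\overline{\mathbb Q}$, and $\gamma_i$ is a 1-chain that avoids its poles and has its boundary at algebraic points. From these data one can compute a basis of the $\overline{\mathbb Q}$-linear relations among the $\alpha_i$.

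**Corollary 1.** The following can be done effectively:

1. decide whether the integral of a non-negative semi-algebraic function of one variable is finite;
2. compare two periods;
3. given periods $\alpha,\beta_1,\dots,\beta_k$, find the dimension of $\sum_i\mathbb Q\beta_i$ and decide whether $\alpha\in\sum_i\mathbb Z\beta_i$.

*Proof.* Split the domain of integration into finitely many points and open intervals, on each of which $w$ is Nash and of constant sign. On such an interval, $w$ is a branch of an irreducible algebraic curve. Its graph lifts to an arc on the smooth projective model of that curve, with algebraic endpoints. The differential $w\,ds$ has no pole inside the arc. By Puiseux expansion, the integral converges iff there is no pole at either endpoint. This proves (1), and puts every period in the form required by Proposition 1.

Linear algebra over a number field extracts the rational relations from the algebraic ones. Integer linear algebra then gives (3). For (2), test equality first. If it fails, approximate both numbers until they separate. ∎

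## 3. Problem formulation

### 3.1 Solutions and traces

Fix a finite set $\mathtt G$ of atomic propositions. An *observation map* is a map $h:\mathbb R^n\to2^{\mathtt G}$ with semi-algebraic fibres. The *solution from* $p$ is the maximal forward solution $x:[0,t^*)\to\mathbb R^n$ of $\dot x=f(x)$ with $x(0)=p$.

**Definition 1** (Trace). A word $\zeta:\mathbb N\to2^{\mathtt G}$ is a *trace* of $x$ iff $[0,t^*)$ can be partitioned into consecutive non-empty intervals $I_0,I_1,\dots$ such that $h\circ x=\zeta(k)$ on $I_k$.

For $t^*=\infty$, this is the notion used in [1]. A solution that escapes in finite time is judged on its interval of existence. Traces exist by Lemma 1. Two traces of one solution differ only in the repetition of letters, which LTL without 'next' cannot detect [20]. Throughout, LTL means this fragment, and $h\circ x\models\varphi$ means that the traces of $x$ satisfy $\varphi$.

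**Problem 1** (LTL model checking). Given $f\in\mathbb A[x_1,\dots,x_n]^n$, an observation map $h$, a semi-algebraic set $X_0$ and an LTL formula $\varphi$, decide whether $h\circ x\models\varphi$ for every solution $x$ from a point of $X_0$.

The quantifier includes the transcendental points of $X_0$. Path checking is the case of a singleton $X_0$. Reachability between semi-algebraic sets also reduces to Problem 1.

### 3.2 Integrability

**Assumption 1.** The following are given along with $f$.

1. A connected Nash surface $S\supset X_0$, closed in $\mathbb R^n$, to which $f$ is tangent and on which $f$ has finitely many zeros.
2. A closed semi-algebraic set $Z\subset S$ of dimension at most one, which is a union of orbits and contains those zeros.
3. A nowhere-zero Nash 1-form $\omega$ on $S\setminus Z$ such that $d\omega=0$ and $\omega(f)=0$.

The main example has $S=\mathbb R^2$ and
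$$\omega=\mu\,(f_1\,dx_2-f_2\,dx_1),\qquad \mu>0,\qquad \operatorname{div}(\mu f)=0. \tag{1}$$
Here $\mu$ is an integrating factor, and the integral of $\omega$ along a curve is the flux of $\mu f$ across it. The set $Z$ allows $\mu$ to vanish or blow up, as happens at a limit cycle.

Under Assumption 1, the integral of $\omega$ along any semi-algebraic path $[0,1]\to S\setminus Z$ is a period. At each point of $S\setminus Z$, the kernel of $\omega$ is spanned by $f$.

## 4. Sampling in flux coordinates

### 4.1 Decomposing the state space

A local primitive of $\omega$ is constant along orbits, but one of its level sets may contain several orbit segments. The purpose of the decomposition below is to exclude this, so that a single number identifies a segment.

**Lemma 2** (Decomposition Lemma). Under Assumption 1, one can compute a finite partition of $S$ into Nash cells of dimensions 0, 1 and 2, called *vertices*, *arcs* and *faces*, with the following properties.

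1. The map $h$ is constant on each cell. The sets $X_0$ and $Z$ are unions of cells. Every equilibrium in $S$ is a vertex.
2. The field $f$ is tangent to each arc either everywhere or nowhere. The arc is called *tangent* or *transverse* accordingly. A transverse arc $e$ is disjoint from $Z$. It has faces $e^-$ and $e^+$ that contain every solution through $e$ immediately before and after the crossing.
3. On each face $C$, the form $\omega$ has a primitive $H_C$. It extends continuously to $\mathrm{cl}(C)\setminus Z$, where it locally agrees with a primitive of $\omega$.
4. Every non-empty level set of $H_C$ in $C$ is a single orbit segment.
5. If $H_C$ vanishes at a chosen algebraic point of $C$, then $H_C[C]$ is an open interval with computable endpoints in $\Pi\cup\{\pm\infty\}$.

*Proof.* **Coordinates.** Let $\pi$ be the projection onto $(x_1,x_2)$. By Noether normalisation, a generic rational linear change of coordinates makes $\pi$ proper with finite fibres on $S$. Such a change also ensures that $f_1$ is not identically zero on $S$. These conditions are first-order, so suitable coordinates can be found by search.

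On the open part of $S\setminus Z$ where $\pi$ is a local diffeomorphism, write $\omega=\omega_1dx_1+\omega_2dx_2$. Take a Nash cylindrical decomposition adapted to $S$, $Z$, $X_0$, the fibres of $h$, the equilibria, and the signs of $f_1$, $\omega_1$ and $\partial\omega_1/\partial x_2$. Keep the cells in $S$. Property (1) holds, and it survives the refinements below.

Since $S$ is connected and analytic, $f_1\ne0$ on every face. Since the fibres of $\pi$ are finite, a face $C$ is the image of a Nash section $\sigma$ of $\pi$ over a band
$$B=\{(x_1,x_2)\mid a<x_1<b,\ \phi_-(x_1)<x_2<\phi_+(x_1)\}.$$
Each of the four bounds may be infinite. Faces are open in $S$ and disjoint from $Z$.

**Boundaries of faces.** Every $z\in\mathrm{cl}(B)$ has a basis of nested rectangular neighbourhoods $R_k$ with $B\cap R_k$ connected. Indeed, once the height of the rectangle is fixed, a sufficiently small width makes the intersection a region between two continuous graphs over an interval.

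The sets $\mathrm{cl}(\sigma[B\cap R_k])$ are compact and connected. Their intersection is a non-empty connected subset of a finite fibre, and hence a point. Thus $\sigma$ extends to a homeomorphism from $\mathrm{cl}(B)$ onto $\mathrm{cl}(C)$.

The face $C$ is simply connected, so $H_C$ exists. Suppose $\sigma(z)\notin Z$, and take a primitive of $\omega$ near $\sigma(z)$. For large $k$, it differs from $H_C$ by a constant on the connected set $\sigma[B\cap R_k]$. This proves (3). The same argument applies to the faces created below.

If $\phi_+$ is finite, call the image of its graph under $\sigma$ the *upper rim* of $C$. Define the lower rim likewise. The cells of $S$ above that graph are finitely many disjoint continuous sections. By connectedness, a rim is one of them, so it is an arc.

**Refinement.** On each arc, the set where $f$ is tangent is finite or is the whole arc, by analyticity. Cut the entire decomposition along the hyperplane $x_1=c$ through each isolated tangency point. New arcs created inside old faces are transverse, because $f_1\neq0$ there. Every rim is now tangent everywhere or nowhere.

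Next, make vertices of the remaining isolated tangency points, and of the finitely many points of $\mathrm{cl}(e)\setminus e$ for each arc $e$. This does not change the faces.

A transverse arc cannot lie in $Z$, since the orbits through it would then fill an open subset of $Z$. A small flow box about one of its points meets no other arc and no vertex. Each half of the box therefore lies in a single face. These two faces are locally constant along the arc, and hence constant. This proves (2).

**Level sets.** Fix a face, and regard $H=H_C$ as a function on $B$. From $\omega(f)=0$, $\omega\ne0$ and $f_1\ne0$, we get $\omega_2\neq0$. Changing the sign of $\omega$ for this argument if necessary, assume $\omega_2>0$. Let $H_\pm(x_1)\in[-\infty,\infty]$ be the limit of $H(x_1,x_2)$ as $x_2\to\phi_\pm(x_1)$.

We claim that $H_+$ is monotone, possibly weakly. There are three cases.

- *The bound $\phi_+$ is infinite.* For $u<u'$ in $(a,b)$ and all large $R$, the segment $[u,u']\times\{R\}$ lies in $B$. The sign of $\omega_1$ is constant on $B$, so letting $R\to\infty$ proves the claim.
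- *The upper rim is transverse.* By (3), $H_+$ is a primitive of $\omega$ along the rim. Its derivative never vanishes.
- *The upper rim is tangent.* The rim contains no equilibrium, so it is an orbit segment. Let $p,p'$ be its points above $u,u'$. Follow the solution from $p$, forwards or backwards, along a compact part of the rim that extends past $p'$. Solutions starting in $C$ near $p$ stay near this compact part for the same time. They cannot leave $C$ through the rim, by uniqueness of solutions, and the rest of the boundary of $C$ is at positive distance. So they remain in $C$ and cross $x_1=u'$ near $p'$, with $H$ unchanged. Let the starting point tend to $p$ along $x_1=u$. This gives $H_+(u)=H_+(u')$, even if the rim lies in $Z$.

The same argument shows that $H_-$ is monotone. The level set $H=y$ is the graph of a continuous function over
$$\{x_1\mid H_-(x_1)<y\}\cap\{x_1\mid H_+(x_1)>y\}.$$
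Both sets are intervals, so the level set is connected. The field $f$ is non-zero and tangent to it. This proves (4).

**Ranges.** We have $H[C]=(\inf H_-,\sup H_+)$. Let $u_0$ be the first coordinate of the chosen point. Then $H_+(u_0)$ is an integral of the positive function $\omega_2$ along a vertical line. To obtain $\sup H_+$, add the increase of $H_+$ from $u_0$ to the appropriate end of $(a,b)$.

For a tangent rim this increase is zero. For a transverse rim it is an integral of $|\omega|$ along part of the rim. If $\phi_+=\infty$, it is an integral of the semi-algebraic function
$$u\mapsto\lim_{R\to\infty}|\omega_1(u,R)|\in[0,\infty].$$
The limit and the integral may be exchanged because $\omega_1$ has constant sign and is monotone in $x_2$. In every case, Corollary 1 decides whether the result is finite, and a finite result is a period. The lower endpoint is treated symmetrically. This proves (5). ∎

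### 4.2 Translation systems

**Definition 2** (Translation system). A *translation system* has finitely many *locations* $c$, each with a letter in $2^{\mathtt G}$ and a non-empty interval $Y_c$. Its state space is $Q=\{(c,y)\mid y\in Y_c\}$, and its *successor* is an injective partial map $T:Q\to Q$.

Each $Y_c$ is partitioned into finitely many intervals, called *pieces*. On each piece, $T$ is either undefined or has the form $T(c,y)=(c',y+\delta)$ for fixed $c'$ and $\delta$. All finite endpoints and all shifts $\delta$ are periods.

The *word* of a state is the sequence of letters along its forward orbit. If the orbit is finite, its last letter is repeated forever. A state $(c,y)$ is *exact* iff $y\in\Pi$. A subset of $Q$ is *simple* iff it is a finite union of intervals with endpoints in $\Pi\cup\{\pm\infty\}$.

By Corollary 1, $T$ can be iterated on exact states. Simple sets are effectively closed under Boolean operations and under preimages by $T$. The inverse of $T$ is again the successor of a translation system.

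**Theorem 1** (Flux sampling). Under Assumption 1, one can compute a translation system and a simple set $Q_0$ with the following property. There is a map $\kappa:S\to Q$ with $\kappa[X_0]=Q_0$ such that, for every $p\in S$, the word of $\kappa(p)$ is a trace of the solution from $p$.

The bounce points and double crossings of [1] appear here as vertices. Whether a solution hits a vertex exactly, or passes on one side of it, is determined by comparing its flux coordinate with a period.

*Proof.* The locations are the cells of Lemma 2, labelled by $h$. Choose an algebraic point $p_c$ in each cell $c$. If $c$ is a face or a transverse arc, let $H_c$ be the primitive of $\omega$ on $c$ that vanishes at $p_c$. If $c$ is a vertex or a tangent arc, let $H_c=0$. Put
$$Y_c=H_c[c],\qquad \kappa(p)=(c,H_c(p))\quad\text{for }p\in c.$$
On a transverse arc, $H_c$ is strictly monotone, and the ends of $Y_c$ are given by improper integrals. Thus every $Y_c$ is computable, and $Q_0=\kappa[X_0]$ is simple.

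By Lemma 2(4), each fibre of $\kappa$ is one maximal orbit segment within a cell, possibly a single point. Let $T$ send a segment to the next one along its orbit. Leave $T$ undefined if the solution never leaves the segment. Lemma 1 shows that the next segment exists in every other case, and that the successive segments exhaust $[0,t^*)$. The word of $\kappa(p)$ is therefore a trace. Backward uniqueness of solutions makes $T$ injective.

It remains to compute $T$. By Lemma 1(2), we can find the cells occupied immediately before and after each vertex, as well as the faces $e^\pm$. If $p$ is an algebraic point of $\mathrm{cl}(C)\setminus Z$, then $H_C(p)$ is a computable period, obtained by integrating along a path in $C$ from $p_C$ to $p$. Any point at which a solution enters or leaves a face lies outside $Z$, because $Z$ is a union of orbits.

A solution occupies a face or a tangent arc during an open set of times. It can therefore leave such a cell only through a vertex or a transverse arc. Together with Lemma 2(2), this shows that the following list of transitions is complete.

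- A transverse arc $e$ with $e^+=C$ gives $T(e,y)=(C,y+H_C(p_e))$ for $y\in Y_e$.
- A transverse arc $e$ with $e^-=C$ gives $T(C,y+H_C(p_e))=(e,y)$ for $y\in Y_e$.
- A vertex $p$ followed by a face $C$ gives $T(p,0)=(C,H_C(p))$.
- A vertex $p$ preceded by a face $C$ gives $T(C,H_C(p))=(p,0)$.
- A vertex followed or preceded by a tangent arc gives the corresponding transition between their single states.

The first two formulas hold because $H_C-H_e$ is constant on $e$, by Lemma 2(3). In the second and fourth, Lemma 2(4) guarantees that the arriving segment is the only segment of $C$ at that level.

These are finitely many translations of intervals, with period data. The remainder of each $Y_c$ is a finite union of intervals on which $T$ is undefined. ∎

## 5. Verifying translation systems

### 5.1 Periodic itineraries

Say that $T$ has *periodic itineraries* iff every infinite forward orbit visits the pieces in an eventually periodic order. The coordinates need not repeat.

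**Proposition 2.** Suppose $T$ and $T^{-1}$ have periodic itineraries. Then the words of the states in a simple set form a computable finite union of languages $\alpha^*\beta\gamma^\omega$. Here $\alpha,\beta,\gamma$ are finite words and $\gamma$ is non-empty.

*Proof.* **One exact state.** Write its orbit as $(c_k,y_k)$. Given $j\ge0$ and $m\geq1$ with $c_{j+m}=c_j$, put $\delta=y_{j+m}-y_j$. Call $(j,m)$ a *certificate* iff, for each $0\le i<m$, the piece containing $(c_{j+i},y_{j+i})$ contains $y_{j+i}+\theta\delta$ for all $\theta\ge0$. This condition is decidable. It implies
$$(c_{j+i+km},\,y_{j+i+km})=(c_{j+i},\,y_{j+i}+k\delta)\qquad(0\le i<m,\ k\ge0). \tag{2}$$

Conversely, suppose the pieces repeat with period $m$ from index $j$. Then (2) holds, because $\delta$ is the sum of the shifts in one round. Since pieces are intervals, $(j,m)$ is a certificate.

We may therefore iterate $T$ until the orbit stops or a certificate appears. This computes the word of the state in the form $\beta\gamma^\omega$. It also describes the orbit as a finite set together with finitely many arithmetic progressions of non-zero step. The same applies to backward orbits.

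**Bounded intervals.** Let $E$ be the finite set of states that are endpoints of pieces. Let $D$ be the union of their backward orbits, including $E$. By the first step, $D$ meets each bounded simple set in a computable finite set of exact states.

An interval of states disjoint from $D$ lies in one piece. Its image, if defined, is again an interval disjoint from $D$. By induction, all its states have the same word. To list the words of a bounded interval, it is thus enough to treat its points in $D$ and the midpoint of each remaining subinterval.

**Rays.** Consider a ray in $Y_c$ that is unbounded above. The other direction is symmetric. Call a piece *top* iff it is unbounded above. Write $c'\to c''$ if $T$ maps the top piece of $c'$ into $Y_{c''}$. Two different locations cannot have the same target, since their images would overlap. Hence the chain of arrows from $c$ either stops or returns to $c$.

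Compute a rational $R$ such that $[R,\infty)$ lies in the given ray and all its states follow top pieces along this finite chain. If the chain stops, these states all have the same word.

Otherwise, $T^m(c,y)=(c,y+\delta)$ for all $y\ge R$, and a fixed word $\alpha$ is read on the way. If $\delta\ge0$, all these states have word $\alpha^\omega$. If $\delta<0$, their words form exactly $\alpha^*W$, where $W$ is the finite set of words of the interval $[R,R+|\delta|)$. The part of the ray below $R$ is bounded and has already been treated. ∎

### 5.2 Recurrent systems

**Proposition 3.** Suppose $T$ is a bijection without periodic orbits, and that:

- **(R1)** it is decidable whether two exact states lie on the same orbit;
- **(R2)** for every infinite simple set $V$, there is $N$ such that $Q=\bigcup_{k=0}^NT^{-k}V$.

Then it is decidable whether the words of all states in a simple set satisfy a given LTL formula.

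Simple sets alone cannot describe the truth of formulas here. For example, 'eventually hit this vertex' holds on one backward orbit, which is countable and dense. The proof keeps track of finitely many such orbits separately.

*Proof.* When two exact states share an orbit, their relative position is found by iterating $T$ in both directions. The number $N$ in (R2) is found by trying successive values.

Call $A\subset Q$ *tame* iff it has the following description. There are exact states $q_1,\dots,q_m$ on distinct orbits, and simple sets $A_0,\dots,A_m$, such that $A\cap O_i=A_i\cap O_i$ for $0\le i\le m$, where
$$O_i=\{T^{-k}q_i\mid k\ge0\}\quad(i\ge1),\qquad O_0=Q\setminus\bigcup_{i\ge1}O_i .$$

A description can be changed in two ways. We can move $q_i$ forwards along its orbit, adjusting $A_i$ at finitely many points. We can also append a state on a new orbit, with $A_i=A_0$. Neither operation changes $A_0$. Consequently, any finite set of exact states can be moved out of $O_0$, and any two tame sets can be described with a common list of states. Tame sets are thus effectively closed under Boolean operations.

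Emptiness of a tame set is decidable. If $A_0$ is infinite, it is uncountable and meets $O_0$. If $A_i$ is infinite for some $i\ge1$, it meets $O_i$ by (R2). Otherwise there are finitely many candidates, and (R1) tests each one.

Now let $A$ and $B$ be tame, with a common list. Let $W$ be the set of states whose orbit reaches $B$ and lies in $A$ at all earlier steps. We show that $W$ is effectively tame.

Put $V_i=B_i\cup(Q\setminus A_i)$. If $V_0$ is finite, first arrange that it misses $O_0$, and update the other $V_i$. Whenever $V_i$ is infinite, take $N$ from (R2) and form the simple set
$$W_i=\bigcup_{k=0}^N\Big(T^{-k}B_i\cap\bigcap_{0\le j<k}T^{-j}A_i\Big).$$
Suppose a state and its first $N$ successors lie in $O_i$. Then it belongs to $W$ iff it belongs to $W_i$, because the first visit to $V_i$ settles the question.

The set $O_0$ is forward invariant. Hence $W\cap O_0$ equals $W_0\cap O_0$ if $V_0$ is infinite, and is empty otherwise. Every forward orbit eventually enters $O_0$, so membership of an exact state in $W$ is now decidable.

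Let $i\geq1$. If $V_i$ is infinite, then $W$ and $W_i$ agree on $O_i$ except possibly at its last $N$ states. If $V_i$ is finite, use (R1) to locate the earliest state of $(V_i\cap O_i)\cup\{q_i\}$. All earlier states lie in $A\setminus B$, so they belong to $W$ iff that state does. In both cases, finitely many known states remain, and they can be tested individually. Thus $W$ is effectively tame.

Atomic propositions hold on simple sets. By induction, the truth set of every LTL formula is effectively tame. Finally, test whether the given initial set meets its complement. ∎

## 6. Verifying integrable flows

### 6.1 Surfaces of genus zero

Say that a language *represents* the solutions from $X_0$ iff each of these solutions has a trace in the language, and each word of the language is a trace of one of them.

**Theorem 2.** Suppose Assumption 1 holds and $S$ is homeomorphic to an open subset of the sphere. Then the solutions from $X_0$ are represented by a computable finite union of languages $\alpha^*\beta\gamma^\omega$. In particular, Problem 1 is decidable for these systems.

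*Proof.* We show that the system of Theorem 1 has periodic itineraries. Consider an infinite orbit of $T$. If it visits a vertex or a tangent arc twice, a state repeats and the orbit is periodic. Otherwise, it eventually alternates between transverse arcs and faces.

The successive intersections of a solution with a transverse arc are monotone along that arc. This is the monotonicity lemma of Poincaré–Bendixson theory [21, Section 7.3]. The only global fact in its proof is the Jordan curve theorem, so it holds on $S$.

Refine the pieces on each transverse arc so that they also determine the piece of the face entered next. A monotone sequence eventually stays in one interval of a finite partition. So, from some step on, the current arc determines the next two pieces used and the next arc. There are finitely many arcs, and hence the itinerary is eventually periodic.

The same argument for $-f$ treats $T^{-1}$, and Proposition 2 gives the language. It is $\omega$-regular, so its inclusion in the language of an LTL formula is decidable [20]. ∎

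### 6.2 Planar systems with an algebraic integrating factor

An *algebraic integrating factor* of a planar polynomial field $f$ is a non-zero function $\mu$, algebraic over $\mathbb C(x_1,x_2)$, with $\operatorname{div}(\mu f)=0$. An *elementary first integral* is a non-constant function annihilated by $\mathcal L_f$ and built from rational functions by algebraic operations, exponentials and logarithms.

**Proposition 4** (Prelle and Singer [12]). A planar polynomial vector field with an elementary first integral has an algebraic integrating factor.

**Theorem 3.** There is an algorithm that solves Problem 1 for every $f\in\mathbb A[x_1,x_2]^2$ with an algebraic integrating factor, and hence for every such $f$ with an elementary first integral. It computes a finite union of languages $\alpha^*\beta\gamma^\omega$ that represents the solutions from $X_0$.

The integrating factor need not be supplied, since the algorithm searches for one. Its existence is what guarantees termination. There is no restriction on the equilibria of $f$.

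*Proof.* The case $f=0$ is immediate. Otherwise write $f=d\tilde f$, where $d=\gcd(f_1,f_2)$. The components of $\tilde f$ are coprime, so $\tilde f$ has finitely many zeros. Multiplying an integrating factor of $f$ by $d$ gives one of $\tilde f$.

Every conjugate of this factor over $\mathbb C(x_1,x_2)$ satisfies the same differential equation. Taking the norm therefore gives non-zero polynomials $F_1,F_2$ and an integer $N\ge1$ with
$$F_2\,\mathcal L_{\tilde f}F_1-F_1\,\mathcal L_{\tilde f}F_2=-NF_1F_2\operatorname{div}\tilde f. \tag{3}$$
For fixed degrees and $N$, this is a system of polynomial equations over $\mathbb A$ in the coefficients of $F_1$ and $F_2$. By the Nullstellensatz, it has a solution over $\overline{\mathbb Q}$ with $F_1F_2\neq0$. Replacing each $F_i$ by $F_i\overline{F_i}$, and $N$ by $2N$, gives a solution over $\mathbb A$. Such a solution can be found by enumeration. Cancel common factors, which preserves (3).

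Equation (3) and coprimality imply that $F_i$ divides $\mathcal L_{\tilde f}F_i$. The zero set of $F_1F_2$ is therefore a union of orbits. Let $Z$ be this set together with the zeros of $\tilde f$. Off $Z$, the function $\mu=|F_1/F_2|^{1/N}$ is positive and Nash, and (3) says that $\operatorname{div}(\mu\tilde f)=0$. Formula (1) now verifies Assumption 1 for both $\tilde f$ and $-\tilde f$, with $S=\mathbb R^2$.

It remains to restore the factor $d$. Add propositions that record its sign. Solutions of $f$ starting in $\{d=0\}$ are constant, and contribute finitely many computable words. A solution of $f$ starting in $\{d>0\}$ is a reparameterisation of the solution of $\tilde f$, up to but excluding its first visit to $\{d=0\}$, if there is one.

So apply Theorem 2 to $\tilde f$ and $X_0\cap\{d>0\}$. In each word containing a letter with $d=0$, delete everything from the first such letter on, and repeat the preceding letter forever. This turns each language $\alpha^*\beta\gamma^\omega$ into a finite union of languages of the same form. Treat $X_0\cap\{d<0\}$ in the same way using $-\tilde f$, and erase the added propositions. ∎

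**Remark 1.** The predator–prey field $(x_1(a-bx_2),\,x_2(cx_1-e))$ and the SIR field $(-bx_1x_2,\,bx_1x_2-cx_2)$ both have the integrating factor $1/(x_1x_2)$. Theorem 3 covers them for all algebraic parameter values. It also covers every planar Hamiltonian field in $\mathbb A[x_1,x_2]^2$, with $\mu=1$.

### 6.3 Invariant tori

Now suppose $S$ is compact and $Z=\emptyset$. Let $\Lambda\subset\mathbb R$ be the group of integrals of $\omega$ around loops. The next lemma is classical (compare [22]), and we include the short proof.

**Lemma 3.** Two points lie on the same orbit iff the integral of $\omega$ along a path between them belongs to $\Lambda$. If $\Lambda$ is discrete, every orbit is periodic. Otherwise, for each non-empty open $U\subset S$, there is $t_U$ such that every solution visits $U$ in every time interval of length $t_U$.

*Proof.* Choose a smooth field $g$ on $S$ with $\omega(g)=1$. Its flow $\psi_s$ is complete, by compactness. On the universal cover, $\omega=dH$, and the lifted flow increases $H$ at unit rate. The cover is therefore diffeomorphic to $H^{-1}\{0\}\times\mathbb R$. Every level set of $H$ is thus connected, and is a single orbit of the lift of $f$. This gives the first assertion.

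If $\Lambda$ is discrete, each orbit is consequently a compact one-dimensional submanifold, and so is periodic. Otherwise $\Lambda$ is dense. For any point $p$, the point $\psi_s(p)$ then lies on a prescribed orbit for a dense set of $s$. Thus every orbit is dense. The images of $U$ under the flow of $f$ cover $S$, and a finite subcover gives $t_U$. ∎

**Theorem 4.** Problem 1 is decidable under Assumption 1 when $S$ is compact and $Z=\emptyset$.

*Proof.* A triangulation supplies semi-algebraic loops that generate the first homology of $S$. Hence $\Lambda$ is generated by finitely many computable periods. It is discrete iff their rational span has dimension at most one, which Corollary 1 decides.

If $\Lambda$ is discrete, all orbits are periodic, and Proposition 2 applies to the system of Theorem 1.

Otherwise, Lemma 3 shows that every solution leaves each of its segments in both time directions, and that no solution is periodic. So $T$ is a bijection without periodic orbits. We verify the two remaining hypotheses of Proposition 3.

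By Lemma 3, the states $(c,y)$ and $(c',y')$ lie on the same orbit iff
$$y'-y+\int_{p_c}^{p_{c'}}\omega\in\Lambda,$$
where the integral follows any semi-algebraic path. For exact states this is decidable, which proves (R1).

An infinite simple set contains an open interval of states in a face or a transverse arc. The successor maps an interval of the second kind onto one of the first, so it suffices to treat a face. The preimage of the interval under $\kappa$ is then a non-empty open set $U$. Every solution reaches $U$ within time $t_U$. By Lemma 1(1), it changes cell a uniformly bounded number of times on the way. This proves (R2). ∎

**Remark 2** (Liouville tori). Let $E_1,E_2$ be Poisson-commuting polynomials on $\mathbb R^4$ with coefficients in $\mathbb A$, and let $f,g$ be their Hamiltonian fields. Let $S$ be a compact component of a regular joint level set, at algebraic values. Define $\omega$ on $S$ by $\omega(f)=0$ and $\omega(g)=1$. This form is Nash and nowhere zero, and $d\omega(f,g)=-\omega([f,g])=0$. Theorem 4 therefore applies to every semi-algebraic initial set in $S$.

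## 7. Sampling splines under a speed law

### 7.1 Bounded temporal operators

As in [1], a motion plan separates the geometry of a path from its timing.

**Definition 3** (Motion plan). A *motion plan* consists of a continuous semi-algebraic path $r:[0,1]\to\mathbb R^n$ and a *pace* $w$. The pace is an integrable semi-algebraic function, defined and positive at all but finitely many points of $[0,1]$. Put
$$\tau(s)=\int_0^sw,\qquad L=\tau(1).$$
The *direct trajectory* is $t\mapsto r(\tau^{-1}(\min\{t,L\}))$. If $r(0)=r(1)$, the *cyclic trajectory* is $t\mapsto r(\tau^{-1}(t\bmod L))$.

A spline with no constant segment, traversed at constant speed $v\in\mathbb A$, has pace $\|r'\|/v$. The speed may also depend semi-algebraically on position or curvature.

We use the continuous semantics of [23]. The formula $\varphi_1\,\mathcal U_I\,\varphi_2$ holds at $t$ iff $\varphi_2$ holds at some $t'\in t+I$ and $\varphi_1$ holds throughout $(t,t')$. The interval $I\subset[0,\infty)$ has rational or infinite endpoints, and may be a singleton.

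**Theorem 5.** It is decidable whether the direct or cyclic trajectory of a motion plan satisfies an MTL formula under a given observation map.

*Proof.* The map $h\circ r$ is constant on each of finitely many intervals that partition $[0,1]$ and have algebraic endpoints. The map $\tau$ sends these endpoints to periods.

In the direct case, each proposition therefore holds on a finite union of time intervals with endpoints in $\Pi\cup\{\infty\}$. Every MTL operator is first-order definable over $(\mathbb R,+,<)$ with rational constants. Quantifier elimination in this structure needs only the signs of rational linear combinations of the parameters. By Corollary 1, the truth set of each subformula can be computed in the same form.

In the cyclic case, every truth set is $L$-periodic, and we compute its part in $[0,L)$. Suppose $I$ is unbounded, with infimum $a$. If $t'>t+a+L$ is a witness for $\varphi_1\,\mathcal U_I\,\varphi_2$ at $t$, then so is $t'-L$. Hence $I$ may be replaced by $I\cap[0,a+L]$.

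For bounded $I$, find an integer $k$ with $kL>L+\sup I$. Truth on $[0,L)$ depends only on the first $k$ laps, and the preceding argument applies. ∎

Comparing periods cannot be avoided in this problem. If $\mathtt g$ first holds at a time $t_0>0$, then $\square_{(0,1)}\neg\mathtt g\wedge\lozenge_{(0,1]}\mathtt g$ states that $t_0=1$.

### 7.2 Two cyclic trajectories

When two robots circle loops with incommensurable lap times, their joint trace need not be a lasso word. It can nevertheless be verified.

**Theorem 6.** Let $x^{(1)},x^{(2)}$ be the cyclic trajectories of two motion plans, and let $h$ be an observation map on the product of their state spaces. It is decidable whether $h\circ(x^{(1)},x^{(2)})$ satisfies a given LTL formula.

*Proof.* Write $r_i,\tau_i,L_i$ for the data of the two plans, and put
$$H(s_1,s_2)=\tau_2(s_2)-\tau_1(s_1).$$
Take a cylindrical decomposition of $[0,1]^2$ on whose cells $h(r_1(s_1),r_2(s_2))$ is constant. The derivative of $H$ along an arc is semi-algebraic. After finitely many further vertical cuts, $H$ is constant or strictly monotone on every arc. Its values at the ends of arcs are periods.

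Between the instants at which either robot completes a lap, the pair $(s_1,s_2)$ follows a level curve $H=\eta$, with $s_1$ increasing. This curve lies above, on or below a non-vertical arc according as $\eta$ is greater than, equal to or less than the value of $H$ on that arc at the same $s_1$. Within each vertical strip, it therefore runs along an arc or meets each arc at most once. Its sequence of cells is determined by comparing $\eta$ with the finitely many values at the ends of arcs.

Let $y\in[0,L_2)$ be the time elapsed in the second robot's lap when the first robot begins a lap. During that lap of the first robot, the levels followed are $y,y-L_2,y-2L_2,\dots$, for as long as they exceed $-L_1$. Hence $[0,L_2)$ splits into finitely many intervals with period endpoints, on each of which the lap produces a fixed, computable, non-empty word. The next lap begins with $y+L_1\bmod L_2$.

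Corollary 1 decides whether $L_1/L_2$ is rational. If so, the orbit of $y=0$ is periodic, and we obtain a periodic trace.

If not, form a translation system whose locations are the pairs consisting of one of these intervals and a position in its word. The successor advances the position, and applies the rotation at the end of the word. It is a bijection without periodic orbits. Two states share an orbit iff their coordinates differ by an element of $\mathbb ZL_1+\mathbb ZL_2$, so (R1) holds. An irrational rotation visits every non-degenerate interval with bounded gaps, so (R2) holds. Apply Proposition 3 to the single initial state. ∎

## 8. Examples

### 8.1 A predator–prey system at zero robustness

Consider
$$\dot x_1=x_1(2-x_2),\qquad \dot x_2=x_2(x_1-1),\qquad x(0)=(4,3),$$
with the requirement $\square(x_2\le6)\wedge\square\lozenge(x_2\ge6)$. The predator population must reach 6 infinitely often and never exceed it. No signal meets this requirement with positive robustness.

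In the positive quadrant, the flux form is, up to sign, the differential of
$$H=x_1-\ln x_1+x_2-2\ln x_2.$$
Its level sets, other than the equilibrium $(1,2)$, are periodic orbits. Each attains its largest $x_2$ on the transverse ray $\{x_1=1,\ x_2>2\}$, along which $H$ is strictly increasing. The verdict thus depends on one comparison of periods:
$$H(4,3)-H(1,6)=2\ln6-\ln4-2\ln3=0.$$
The solution passes exactly through $(1,6)$, and the requirement holds. Neither the solution nor the time of contact was computed.

### 8.2 A limit cycle

Let $\rho=x_1^2+x_2^2$, and consider
$$\dot x_1=-x_2+x_1(1-\rho),\qquad\dot x_2=x_1+x_2(1-\rho).$$
An integrating factor is $1/(\rho\,|1-\rho|)$, and $Z$ consists of the origin and the unit circle. On the arc $\{0<x_1<1,\ x_2=0\}$, a flux coordinate is, up to sign, $y=\frac12\ln\frac{\rho}{1-\rho}$. It ranges over all of $\mathbb R$, and the return map is $y\mapsto y+2\pi$. Convergence to the limit cycle has become the steady drift in (2).

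Take $X_0=\{0<\rho\le1/4\}$, with propositions $x_2>0$ and $\rho\le1/4$. Solutions from $X_0$ make arbitrarily many turns before leaving it. No finite set of words represents them, so the factor $\alpha^*$ in Theorem 3 is necessary.

## 9. Conclusion

Exact verification at zero robustness does not require polynomial trajectories. For planar polynomial systems with an algebraic integrating factor, flux coordinates reduce the flow to finitely many translations, and LTL model checking from semi-algebraic initial sets is decidable. The same reduction handles the invariant tori of Theorem 4. Exact comparison of periods also settles timed verification of splines under semi-algebraic speed laws.

Several questions remain. We have given no complexity bound and no implementation. Theorem 1 holds in every genus, but for higher genus we do not know how to decide whether an orbit of the resulting translation system hits a given state. Timed operators have been treated only for a single trajectory along a semi-algebraic path, since flux coordinates discard time. Finally, planar systems without an algebraic integrating factor lie outside Theorem 3.
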